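\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\IF{\mathrm{IF}}
\def\PP{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\sB{\mathsf{B}}
\def\sD{\mathsf{D}}
\def\sE{\mathsf{E}}
\def\sM{\mathsf{M}}
\def\sT{\mathsf{T}}
\def\sX{\mathsf{X}}
\def\indep{\perp\!\!\!\perp}

\title{\bf Adjusted Nelson--Aalen estimators without estimating the propensity score or the censoring hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjusted Nelson--Aalen estimator recovers counterfactual cumulative incidences by weighting the counting processes. Its influence function is known when censoring is completely random and the propensity score lies in a Donsker model with a regular, asymptotically linear parameter estimator. We show that, with different weights, the Donsker property alone suffices. We also allow dropout that depends on the whole history of time-varying covariates. The dropout hazard must lie in a Donsker class at each fixed time, but nothing links different times, so it need not be estimable at any rate. The event times and the covariate process are not modeled. The resulting estimator is asymptotically linear uniformly in time, with the efficient influence function, and it satisfies a finite-sample risk bound. Changing the weights is unavoidable: in one Donsker model, every plug-in of an estimated propensity score has worst-case error at least of order $n^{-1/4}/\log n$.
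\end{abstract}

\section{Introduction}

In an observational study with competing risks, the counterfactual cumulative incidence can be estimated by weighting the event and at-risk processes and transforming the resulting hazards (Winnett and Sasieni, 2002; Xie and Liu, 2005). Deng and Wang (2024, Theorem 3) derived the influence function of this adjusted Nelson--Aalen estimator at a fixed time. They assume that censoring is completely random, that the propensity score belongs to a Donsker class indexed smoothly by a parameter, and that the estimator of the parameter is regular and asymptotically linear (RAL).

Several approaches relax these conditions. Dropout that depends on time-varying covariates can be handled by a Cox or additive model for its hazard (Robins and Rotnitzky, 1992; Satten et al., 2001). Doubly robust estimators admit flexible models, provided that the errors in the weights and in the outcome regressions have a small product (Rytgaard et al., 2022; Westling et al., 2024; Qiu et al., 2025). Sieve, undersmoothed and balancing weights require regularity of the outcome regression (Hirano et al., 2003; Ertefaie et al., 2023; Hirshberg and Wager, 2021; Pham et al., 2023).

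The closest work removes the outcome model for a single treatment decision and a scalar outcome. Wang and Shah (2024) correct a fitted sparse logistic propensity score using imputed outcomes whose moments match those of a second sample. Gu (2026, Section 4.2) extends this calibration to generic function classes and learners; see also Gu et al.\ (2026) and, for a related use of multiaccuracy, Kim et al.\ (2022). The idea of balancing imputed outcomes against the propensity model is theirs.

Two obstacles arise in continuous time. First, the moments to be matched are themselves censored, so each is as hard to estimate as the original target. Second, the calibration methods start from an accurate fit of the selection probabilities. A hazard that varies irregularly in time admits no such fit, however simply it depends on the covariates.

We overcome both obstacles by fitting no selection probabilities at all. The sample is divided into folds of doubling size. Whenever an individual leaves the study, the outcome is imputed by balancing the current risk set against the completed data of the preceding fold. The errors satisfy a Volterra recursion, which is a contraction in a suitable norm. Averaging over rotations of the sample then cancels the noise between folds and yields the efficient influence function. Imputation from those still at risk goes back to Efron (1967), the minimum-norm form of our program follows Hirshberg and Wager (2021), and the weighted norm is the usual device for Picard iteration. To our knowledge, this is the first root-$n$ result for general Donsker models of a history-dependent dropout hazard that needs neither regularity in time nor an outcome model.

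Section \ref{sec2} gives the assumptions and the estimator. Section \ref{sec3} states its properties and shows why plug-in weights cannot share them. Section \ref{sec4} discusses limitations and extensions. All proofs are in Supplementary Material A.

\section{Estimation}\label{sec2}

Fix a treatment level $a$ and a horizon $t^*$. Let $X$ be the baseline covariates, $A$ the treatment, and $e(X)=P(A=a\mid X)$. Write $\tilde T^a$, $\tilde\Delta^a\in\{1,\dots,J\}$ and $\tilde C^a$ for the potential event time, cause and censoring time. Put
\[
T^a=\tilde T^a\wedge\tilde C^a,\qquad \Delta^a=\tilde\Delta^aI\{\tilde T^a\le\tilde C^a\},\qquad \tau=T^a\wedge t^*,
\]
and let $N_j^a(t)=I\{T^a\le t,\Delta^a=j\}$ and $Y^a(t)=I\{T^a\ge t\}$. The targets are the cumulative cause-specific hazards $\Lambda_j^a$, assumed continuous on $[0,t^*]$, and the incidences
\[
F_j^a(t)=\int_0^t\exp\Big\{-\sum_{k=1}^J\Lambda_k^a(s)\Big\}\,d\Lambda_j^a(s).
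\]

Besides $\tilde C^a$, we allow an informative dropout time $D$. Let $Z(s)$ consist of $X$ and the potential covariate history before $s\wedge\tau$, with $Z(s)=X$ for $s\le0$. It takes values in a standard Borel space, is jointly measurable, and determines $Z(u)$ for $u\le s$. The full data are $W=(Z(\cdot),\tilde T^a,\tilde\Delta^a,\tilde C^a)$.

\begin{assumption}[Ignorability]\label{a1}
$A\indep W\mid X$.
\end{assumption}

\begin{assumption}[Censoring]\label{a2}
$\tilde C^a\indep(\tilde T^a,\tilde\Delta^a)$. Given $W$ and $A=a$, the dropout time $D>0$ has hazard $\lambda(s)=\lambda(s,Z(s))$ on $(0,\tau]$.
\end{assumption}

\begin{assumption}[Positivity]\label{a3}
For a known $c\in(0,1/2)$, we have $c\le e\le1-c$, $\lambda\le1/c$ and $P(T^a\ge t^*)\ge c$.
\end{assumption}

\begin{assumption}[Consistency]\label{a4}
We observe $(X,A)$ for $n$ independent, identically distributed individuals. If $A=a$, we also observe $\tau\wedge D$, the history $Z(\tau\wedge D)$ and whether $D>\tau$. If moreover $D>\tau$, we observe $\Delta^aI\{T^a\le t^*\}$.
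\end{assumption}

The setting of Deng and Wang is the case with no dropout and no time-varying covariates.

It is convenient to treat the other treatment as an early exit. If $A\ne a$, draw $D$ uniformly from $(-1,0)$. Then $D$ has a hazard on all of $[-1,\tau]$, with
\begin{equation}\label{base}
\lambda(s)=\frac{1-e(X)}{1-\{1-e(X)\}(1+s)}\le\frac1c,\qquad -1\le s\le0.
\end{equation}
Define the risk indicator, the complete-case indicator and the exit process by
\[
K(s)=I\{s\le\tau\wedge D\},\qquad R=I\{D>\tau\},\qquad N^D(s)=I\{D\le s\wedge\tau\}.
\]
Let $dM=dN^D-K\lambda\,ds$ and $G(s)=\exp\{-\int_{-1}^s\lambda\}$. Then $c_0\le G(\tau)\le1-c$, where $c_0=c\exp(-t^*/c)$. Time integrals are over $[-1,t^*]$ unless limits are shown.

Code the outcome as the real number $V=\tau+(t^*+1)\Delta^aI\{T^a\le t^*\}$. Put
\[
U(v)=I\{V\le v\},\qquad H(v)=EU(v),\qquad Q(s,v)=E\{U(v)\mid Z(s),\tau\ge s\}.
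\]
The functions $\Psi_{1j}=EN_j^a$ and $\Psi_2=EY^a$ are signed sums of at most $2(J+1)$ values and left limits of $H$. By Assumptions \ref{a1}--\ref{a4},
\begin{equation}\label{ident}
\Lambda_j^a(t)=\int_0^t\frac{d\Psi_{1j}(s)}{\Psi_2(s)},\qquad H(v)=E\Big\{\frac{R\,U(v)}{G(\tau)}\Big\}.
\end{equation}

\begin{assumption}[Model]\label{a5}
The function $e$ is a pointwise limit of a sequence from a known class $\cE$ with values in $[c,1-c]$. For each $s>0$, $\lambda(s,\cdot)$ is a pointwise limit of a sequence from a known class $\cH_s$ with values in $[0,1/c]$. The classes are countable, and $\cH_s=\{h_l(s,\cdot):l\ge1\}$ for jointly measurable $h_l$.
\end{assumption}

Countability is the usual pointwise measurability condition. For $s\le0$, let $\cH_s$ be the image of $\cE$ under \eqref{base}. Fix nested finite partitions $\mathcal P_1,\mathcal P_2,\dots$ that generate the $\sigma$-field of the history space, and list their cells as $\sigma_1,\sigma_2,\dots$. We add the functions $2^{-l}I_{\sigma_l}$ to every $\cH_s$.

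The model serves only to supply test functions. For $u=(u_1,\dots,u_k)$ with $-1<u_1<\dots<u_k<s$, let
\[
\cG(u,s)=\Big\{h(Z(s))\prod_{l=1}^kh_l(Z(u_l)):\ h\in\cH_s,\ h_l\in\cH_{u_l}\Big\}.
\]
A \emph{moment functional} $x(g,v)$ is, for each $v$, the integral of $g$ against a finite signed measure on histories. Its size at time $s$ is
\begin{equation}\label{norm}
\|x\|_s=\sum_{k\ge0}4^k\int_{-1<u_1<\dots<u_k<s}\ \sup_{g\in\cG(u,s),\,v}|x(g,v)|\,du,
\end{equation}
where the term $k=0$ is the supremum over $\cH_s$ and $v$. For a family $x(s)$, put $\|x\|=\int\|x(s)\|_s\,ds$.

Take consecutive folds $b=0,\dots,\bar b$ of sizes $m=m_b=2^b$, where $\bar b=\lfloor\log_2(n+1)\rfloor-1$. Write $\PP^b$, $\PP_n$ and $\PP$ for averages over fold $b$, the sample and the population. In each fold we construct imputations $q_i(s,v)$ and completed outcomes
\[
\widehat U_i(v)=R_iU_i(v)+(1-R_i)\,q_i(D_i,v).
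\]
In fold $0$, set $q=0$. For $b\ge1$, let $\nu_b$ put mass $1/(m-1)$ at the outcome $V_i$ of each complete case in the earlier folds. At time $s$, consider arrays $q=(q_i)$ indexed by the members of fold $b$ with $K_i(s)=1$. Call $q$ \emph{admissible} if each $q_i$ is a right-continuous step function that starts at $0$ and jumps only at atoms of $\nu_b$, if $|q_i|\le2$, and if
\begin{equation}\label{adm}
\PP^b\big[K(s)\{q(v')-q(v)\}^2\big]\le2c_0^{-1}\nu_b(v,v']+m^{-1/4}\qquad\text{for all }v<v'.
\end{equation}
The imbalance of $q$ is the moment functional
\[
\sB_b(s;q)(g,v)=\PP^b\{K(s)q(v)g\}-\PP^{b-1}\{K(s)\widehat U(v)g\}.
\]
We define $q(s,\cdot)$ as the admissible minimizer of
\begin{equation}\label{prog}
\sqrt m\,\|\sB_b(s;q)\|_s+\int\PP^b\{K(s)q(v)^2\}\,\nu_b(dv).
\end{equation}
The admissible set is finite-dimensional, compact, convex and contains $0$. The criterion is strictly convex, so the minimizer is unique. It only has to be computed at the observed exit times.

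Let $\widehat H(v)$ be the average of $\PP^{\bar b}\widehat U(v)$ over the $n$ cyclic shifts of the sample. Among weights with $w_i\ge1$ if $R_i=1$ and $w_i=0$ otherwise, let $\widehat w$ be the least-norm minimizer of
\[
\sup_v|H_w(v)-\widehat H(v)|,\qquad H_w(v)=\PP_n\{wU(v)\}.
\]
With $0/0=0$, the adjusted Nelson--Aalen estimators are
\begin{equation}\label{est}
\widehat\Lambda_j^a(t)=\int_0^t\frac{\sum_i\widehat w_i\,dN_{ij}^a(s)}{\sum_i\widehat w_iY_i^a(s)},\qquad
\widehat F_j^a(t)=\int_0^t\exp\Big\{-\sum_k\widehat\Lambda_k^a(s)\Big\}\,d\widehat\Lambda_j^a(s).
\end{equation}

\section{Asymptotic properties and inference}\label{sec3}

Write $\sB_b(s)$ for the imbalance at the minimizer. Define the imputation error and three noise terms by
\begin{align*}
\sE_b(s)(g,v)&=\PP^b[K(s)\{\widehat U(v)-U(v)\}g],\\
\sM_b(s)(g,v)&=\PP^b\Big[g\int_{[s,t^*]}\{q(s',v)-U(v)\}\,dM(s')\Big],\\
\sD_b(s)(g,v)&=(\PP^b-\PP)\{K(s)U(v)g\},\\
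\sD'_b(s)(g,v)&=(\PP^b-\PP)\{K(s)Q(s,v)g\}.
\end{align*}
Let $(\sT x)(s)(g,v)=\int_s^{t^*}x(s')(g\lambda(s'),v)\,ds'$. The analysis rests on the following recursion.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1}--\ref{a5}, $\|\sT x\|\le\|x\|/4$ for every family $x$. For $b\ge1$,
\[
\sE_b=\sM_b+\sT\sX_b,\qquad \sX_b=\sB_b+\sE_{b-1}+\sD_{b-1}-\sD_b.
\]
\end{lemma}

\subsection{When the weights are obtained by imputation}

With independent standard normal multipliers $\gamma_i$, define the Gaussian widths
\[
\omega_m^s(\cF)=E\sup_{f\in\cF}\Big|m^{-1/2}\sum_{i=1}^m\gamma_iK_i(s)f(Z_i(s))\Big|,\qquad \Omega_m=\int\omega_m^s(\cH_s)\,ds.
\]
The first result holds for every model, whether or not it is Donsker.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a5}, for $n\ge3$ and each $j$,
\[
E\sup_{t\le t^*}|\widehat F_j^a(t)-F_j^a(t)|\le\frac{C}{\sqrt n}\Big(1+\max_{m\le n}\Omega_m\Big),
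\]
where $C$ depends only on $(c,t^*,J)$.
\end{theorem}

\begin{assumption}[Donsker sections]\label{a6}
The class $\cE$ is Donsker. For almost every $s>0$, the class $\{K(s)h(Z(s)):h\in\cH_s\}$ is Donsker, and $\int_0^{t^*}\sup_m\omega_m^s(\cH_s)\,ds<\infty$.
\end{assumption}

Without dropout, this says only that $\cE$ is Donsker. With dropout, it holds if the classes $\cH_s$ have uniformly bounded uniform entropy integrals, or lie in convex hulls of such classes. For example, the hazard at time $s$ may be any of the following functions of a $d$-dimensional summary of the history:
\begin{itemize}
\item a tree with a bounded number of leaves;
\item a single-index function with an unknown monotone link;
\item a member of a H\"older ball of smoothness above $d/2$ on a cube.
\end{itemize}
The function may change in any measurable way with $s$. Even the choice $\cH_s=\{0,1\}$ admits every measurable $\{0,1\}$-valued function of time. Hence the model guarantees no $L_2$ rate for estimating $\lambda$.

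The full-data influence functions of $\Lambda_j^a(t)$ and $F_j^a(t)$ are
\begin{align*}
\xi_{jt}&=\int_0^t\frac{dN_j^a(s)-Y^a(s)\,d\Lambda_j^a(s)}{\Psi_2(s)},\\
\eta_{jt}&=\int_0^t\exp\Big\{-\sum_k\Lambda_k^a(s)\Big\}\,d\xi_{js}-\sum_k\int_0^t\xi_{ks}\,dF_j^a(s).
\end{align*}
For a bounded function $\xi$ of $V$, let
\begin{equation}\label{if}
\IF(\xi)=\frac{R\,\xi}{G(\tau)}+\int\frac{E\{\xi\mid Z(s),\tau\ge s\}}{G(s)}\,dM(s).
\end{equation}
The part of the integral over $[-1,0]$ equals $[1-I\{A=a\}/e(X)]E(\xi\mid X)$, so the artificial exit times play no role in \eqref{if}. For a functional of an unrestricted full-data law, \eqref{if} is the efficient influence function (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003). Our main result is that \eqref{est} attains it.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a6}, for each $j$,
\begin{align*}
\sup_{t\le t^*}\big|\widehat\Lambda_j^a(t)-\Lambda_j^a(t)-\PP_n\IF(\xi_{jt})\big|&=o_p(n^{-1/2}),\\
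\sup_{t\le t^*}\big|\widehat F_j^a(t)-F_j^a(t)-\PP_n\IF(\eta_{jt})\big|&=o_p(n^{-1/2}).
\end{align*}
The processes $\sqrt n(\widehat\Lambda_j^a-\Lambda_j^a)$ and $\sqrt n(\widehat F_j^a-F_j^a)$ converge weakly in $\ell^\infty[0,t^*]$, jointly in $j$, to centered Gaussian processes with the covariances of these influence functions.
\end{theorem}

Applying the theorem to both arms gives the expansion of $\widehat F_j^1-\widehat F_j^0$. Confidence bands follow by subsampling (Politis and Romano, 1994). Split the sample into a growing number of disjoint blocks of growing size $n'$, and recompute the estimator $\widehat F^{(l)}$ in each. The variables $\sqrt{n'}\sup_t|\widehat F^{(l)}-F|$ are independent and have the same limit law as $\sqrt n\sup_t|\widehat F-F|$. Replacing $F$ by $\widehat F$ changes them by $o_p(1)$, so their empirical distribution estimates that law consistently.

Now suppose that there is no dropout, and let $w^\circ=I\{A=a\}/e(X)$. The influence function in Theorem 3 of Deng and Wang has the form $w^\circ\xi_{jt}-\beta^\top\phi(A,X)$. Here $\beta$ is nonrandom, and $\phi$ is the influence function of the parameter estimator. Regularity with respect to the covariate distribution means that $E(\phi\mid X)=0$.

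\begin{corollary}\label{c1}
Without dropout, Theorem \ref{t2} holds for every Donsker propensity model satisfying Assumptions \ref{a1}--\ref{a5}. For any $\beta$ and any square-integrable $\phi$ with $E(\phi\mid X)=0$,
\[
\operatorname{var}(w^\circ\xi_{jt}-\beta^\top\phi)=\operatorname{var}\IF(\xi_{jt})+E\big[\{(w^\circ-1)E(\xi_{jt}\mid X)-\beta^\top\phi\}^2\big].
\]
\end{corollary}

Thus the parametrization and the RAL condition are removed, the expansion becomes uniform in time, and the asymptotic variance does not increase.

\subsection{When an estimated propensity score is plugged in}

The weights $\widehat w$ depend on the outcomes. This cannot be avoided, even without censoring.

\begin{theorem}\label{t3}
Let $J=2$ and $c=1/4$, with no censoring and no dropout. There is a class $\cE$ that is Donsker for every covariate distribution and has the following properties. The risk in Theorem \ref{t1} is $O(n^{-1/2})$ uniformly over the laws with $e\in\cE$. However, let $\widetilde F_j^a$ be \eqref{est} with any nonnegative weights that vanish when $A_i\ne a$ and depend only on the treatments, covariates and follow-up times. Then, for a universal $c'>0$ and all large $n$,
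\[
\sup E\max_{j=1,2}|\widetilde F_j^a(t^*)-F_j^a(t^*)|\ge\frac{c'}{n^{1/4}\log n},
\]
where the supremum is over the same laws.
\end{theorem}

The lower bound covers the inverse of every propensity score fitted to $(A_i,X_i)_{i\le n}$, as well as all nonnegative covariate balancing weights.

\section{Discussion}\label{sec4}

For root-$n$ inference on a cumulative incidence, it is enough to control how selection depends on the covariates at each instant. Its variation over time and the law of the events can be left unrestricted. Some complexity condition is needed. If the propensity score is only H\"older of smoothness below half the dimension and the outcomes are unrestricted, no root-$n$ estimator exists (Robins et al., 2009).

Three limitations suggest further work. First, \eqref{prog} is convex, but its norm involves suprema over products of model functions and may be expensive to evaluate. We give no efficient algorithm or numerical study, and the constant in Theorem \ref{t1} grows at least exponentially in $t^*/c$ in our proof.

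Second, Theorem \ref{t1} is uniform over outcome distributions, whereas Theorem \ref{t2} is stated for a fixed law. Its remainder may vanish slowly.

Third, the dropout hazard is assumed bounded. Exits at scheduled visits could be spread over artificial intervals as in \eqref{base}, but weak overlap would need a different argument.

\appendix
\section*{Supplementary material}
\section{Proofs of theoretical results}

Put $L=1/c$. Constants $C$ depend only on $(c,t^*,J)$, except in Section \ref{pt2}, where they may depend on the law. We cite van der Vaart and Wellner (1996) as VW.

For fold $b$, use the filtration that contains the earlier folds and the full data of fold $b$ from the start, and then records the exits. The $M_i$ are martingales without common jumps, with $d\langle M_i\rangle=K_i\lambda_i\,ds$. The minimizer $q(s,\cdot)$ is a measurable function of $s$, the earlier folds and $(K_i(s),Z_i(s))_i$. It is therefore predictable.

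Besides symmetrization, contraction and Gaussian comparison, we use four published results. Below, $N(\epsilon,d)$ denotes a covering number.
\begin{enumerate}
\item[(R1)] A martingale starting at zero, with jumps at most $\beta$ and predictable variation at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sigma^2+2\beta x)\}$ (van de Geer, 1995).
\item[(R2)] If $\|X_t-X_{t'}\|_{\psi_1}\le d(t,t')$, then $\|\sup_{d(t,t')\le\delta}|X_t-X_{t'}|\|_{\psi_1}$ is at most a constant times
\[
\int_0^\eta\log\{1+N(\epsilon/2,d)\}\,d\epsilon+\delta\log\{1+N(\eta/2,d)\}
\]
for all $\delta,\eta>0$ (VW, Theorem 2.2.4).
\item[(R3)] If a centered process satisfies $P(|X_t-X_{t'}|\ge x)\le2\exp[-\min\{x^2/d_2(t,t')^2,x/d_1(t,t')\}]$, then $E\sup|X_t-X_{t'}|\le C\{\gamma_2(d_2)+\gamma_1(d_1)\}$. Here $\gamma_1(d_1)\le C\int_0^\infty\log N(\epsilon,d_1)\,d\epsilon$. If $d_2$ is the canonical metric of a Gaussian process, $\gamma_2(d_2)$ is at most $C$ times its expected supremum (Talagrand, 2014, Theorems 2.2.23 and 2.4.1).
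\item[(R4)] Finite unions, sums, products and Lipschitz images of uniformly bounded Donsker classes are Donsker. For such a class, $m^{-1/2}\sum_i\gamma_if(O_i)$ converges weakly to the isonormal process (VW, Sections 2.9 and 2.10).
\end{enumerate}
We also use that a bounded family of functions monotone in a real index is VC-subgraph, hence Donsker.

\subsection{Lemma 1 (Contraction)}

Let $g\in\cG(u,s)$ and $s'>s$. Then $g\lambda(s')$ is a bounded pointwise limit of members of $\cG((u,s),s')$. Hence the $k$th term of $\|\sT x\|$ is at most one quarter of the $(k+1)$th term of $\|x\|$. This proves the first claim.

Next, $K(s)(\widehat U-U)=\int_{[s,t^*]}(q-U)\,dN^D$. Substituting $dN^D=dM+K\lambda\,ds'$ gives $\sE_b=\sM_b+\sT\sX_b$ with
\begin{equation}\label{X}
\sX_b(s)(g,v)=\PP^b[K(s)\{q(s,v)-U(v)\}g].
\end{equation}
Adding and subtracting $\PP^{b-1}(K\widehat Ug)$ and $\PP^{b-1}(KUg)$ gives the stated form of $\sX_b$. \qed

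\subsection{Lemma 2 (Maximal inequalities)}

\begin{lemma}\label{l2}
Let $y_b$ be any of $\sqrt m\,\sD_b$, $\sqrt m\,\sD_b'$ and $\sqrt m\,\sM_b$.
\begin{enumerate}
\item[(i)] If $\cF$ is countable and bounded by $\beta$, and $\omega=\omega_m^s(\cF)$, then
\[
E\sup_{f\in\cF,\,v}|y_b(s)(f,v)|\le C(\omega+\sqrt{\beta\omega}).
\]
\item[(ii)] If $\theta_i$ is predictable and $|\theta_i|\le1$, the supremum over $v$ of $|\sqrt m\,\PP^b\int\theta\,q(s,v)\,dM|$ has second moment at most $C$. This process is asymptotically equicontinuous for the pseudometric $|H(v)-H(v')|$.
\item[(iii)] If $|f|\le1$, then $E\sup_v|y_b(s)(f,v)|^2\le C$.
\item[(iv)] $E\|y_b\|\le C(1+\Omega_m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider terms that are sums of independent variables. Let $\theta$ and $\pi(v)$ be functions of one individual, with $|\theta|\le1$ and with $\pi$ a sub-distribution function in $v$. We claim that
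\begin{equation}\label{mono}
E\sup_{f\in\cF,\,v}\big|\sqrt m(\PP^b-\PP)\{\theta\,\pi(v)K(s)f\}\big|\le C\omega_m^s(\cF).
\end{equation}
Symmetrize, and write $\pi_i(v)$ as the conditional probability that an auxiliary variable $\zeta_i\in(-\infty,\infty]$ is at most $v$. By Jensen's inequality we may replace $\pi_i(v)$ by $I\{\zeta_i\le v\}$. After sorting the $\zeta_i$, the supremum over $v$ is a maximum of partial sums, which L\'evy's inequality removes at the cost of a factor 2. Contraction removes $\theta$, and Rademacher averages are bounded by a multiple of Gaussian ones. This proves \eqref{mono}.

For a single bounded $f$, the bounded differences inequality also gives the supremum in \eqref{mono} sub-Gaussian tails. Thus (i) and (iii) hold for $\sD_b$, for $\sD'_b$, and for the part of $\sM_b$ that contains $U$.

It remains to treat the part containing $q$. Condition on the earlier folds. The index $v$ ranges effectively over $-\infty$ and the atoms of $\nu_b$, at most $m$ points in all. For two such points $v<v'$, put
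\[
d(v,v')=\{\nu_b(v,v']+m^{-1/4}\}^{1/2}.
\]
Grouping points by the value of $\nu_b(-\infty,v]$ gives $N(\epsilon,d)\le C\epsilon^{-2}$ when $2m^{-1/8}\le\epsilon\le2$. For smaller $\epsilon$ we have $N(\epsilon,d)\le m\le(2/\epsilon)^8$. Hence $N(\epsilon,d)\le C\epsilon^{-8}$ for all $\epsilon\le2$.

By \eqref{adm}, an increment of the process in (ii) has predictable variation at most $Cd^2$. Its jumps are at most $4m^{-1/2}\le4d$. So its $\psi_1$ norm is at most $Cd$ by (R1). Now (R2) gives (ii), because $\nu_b(v,v']\le H(v')-H(v)+o_p(1)$ uniformly. Taking $\theta(s')=f(Z(s))I\{s'\ge s\}$ completes (iii).

For (i), condition on the past at time $s$ and put $f_i=K_i(s)f(Z_i(s))$. Let
\[
S(f,v)=m^{-1/2}\sum_if_i\int_{[s,t^*]}q_i(s',v)\,dM_i(s').
\]
Suppose that $\theta_i$ is predictable and $|\theta_i|\le\beta_i$, with $\beta_i$ known at time $s$. Then, for all real $z$,
\begin{equation}\label{subg}
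E\exp\Big(z\sum_i\int_{[s,t^*]}\theta_i\,dM_i\Big)\le\exp\Big(Cz^2\sum_i\beta_i^2\Big).
\end{equation}
Indeed, a term with $|z|\beta_i>1$ is at most $C|z|\beta_i\le Cz^2\beta_i^2$ surely. For the other terms, use the exponential supermartingale and $e^x-1-x\le x^2$ for $|x|\le1$.

Let $\|f\|_m^2=m^{-1}\sum_if_i^2$ and $\rho=\sup_f\|f\|_m\le\beta$. By \eqref{subg}, $S(f,v)-S(f',v)$ is sub-Gaussian with scale $C\|f-f'\|_m$. By \eqref{subg} and (R1), $S(f',v)-S(f',v')$ has $\psi_1$ norm at most $C\min\{\rho,\beta d(v,v')\}$. So (R3) applies on the product index set with these two distances. Since $S(f,-\infty)=0$, it gives
\[
E\sup|S|\le C\{\widehat\omega+\rho\log(e\beta/\rho)\}\le C(\widehat\omega+\sqrt{\beta\rho}),
\]
where $\widehat\omega$ is the conditional Gaussian width. As $\rho\le C\widehat\omega$ and $E\widehat\omega=\omega$, Jensen's inequality proves (i).

Finally, a product of $k+1$ factors bounded by $L$ is $L^k\sqrt{k+1}$-Lipschitz in those factors. Also $K(s)=K(s)K(u_l)$. The Sudakov--Fernique inequality and contraction therefore give, with $u_{k+1}=s$,
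\begin{equation}\label{prod}
\omega_m^s\{\cG(u,s)\}\le L^{k+1}+2L^k\sqrt{k+1}\sum_{l=1}^{k+1}\omega_m^{u_l}(\cH_{u_l}).
\end{equation}
The last sum has integral $\Omega_m(1+t^*)^k/k!$ over $u_1<\dots<u_{k+1}$. Applying (i) with $\beta=L^{k+1}$ and summing over $k$ proves (iv).
\end{proof}

\subsection{Theorem 1 (Finite-sample bound)}

We compare the minimizer with the true regression $Q$. Since $P(K(s)=1\mid W)=I\{\tau\ge s\}G(s)$ and $G(s)$ is a function of $Z(s)$,
\[
\PP\{K(s)Q(s,v)g\}=\PP\{K(s)U(v)g\}.
\]
Moreover,
\[
\PP[K(s)\{Q(s,v')-Q(s,v)\}]\le H(v')-H(v)\le c_0^{-1}P(R=1,\,v<V\le v').
\]
Apply \eqref{mono} and its tail bound to $K(s)Q(s,v)$ and to $RU(v)$. For each $s$, outside an event of probability at most $C\exp(-\sqrt m/C)$,
\begin{equation}\label{good}
\PP^b[K(s)\{Q(s,v')-Q(s,v)\}^2]\le c_0^{-1}\nu_b(v,v']+\tfrac14m^{-1/4}\quad\text{for all }-\infty\le v<v'.
\end{equation}
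When \eqref{good} holds, the step function $q^\circ$ that equals $Q(s,\cdot)$ at the atoms of $\nu_b$ is admissible. At those atoms,
\begin{equation}\label{wit}
\sB_b(s;q^\circ)=\sD'_b(s)-\sD_{b-1}(s)-\sE_{b-1}(s).
\end{equation}
Every imbalance vanishes before the first atom and is constant between atoms, so only the atoms matter in \eqref{norm}.

The second term of \eqref{prog} lies in $[0,4]$, and $\|\sB_b(s)\|_s\le C$ always. Put $\bar\Omega_m=1+\max_{m'\le m}\Omega_{m'}$. Minimality and Lemma \ref{l2}(iv) give
\[
E\|\sB_b\|\le E\|\sE_{b-1}\|+C\bar\Omega_m/\sqrt m.
\]
By Lemma \ref{l1},
\[
E\|\sE_b\|\le\tfrac12E\|\sE_{b-1}\|+C\bar\Omega_m/\sqrt m.
\]
Since $\|\sE_0\|\le C$ and $\sqrt2/2<1$, iteration yields
\begin{equation}\label{root}
E\|\sE_b\|+E\|\sB_b\|+E\|\sX_b\|\le C\bar\Omega_m/\sqrt m.
\end{equation}

Because $K(-1)=1$,
\[
\PP^{\bar b}\widehat U(v)-H(v)=(\sD_{\bar b}+\sM_{\bar b})(-1)(1,v)+\int\sX_{\bar b}(s)(\lambda(s),v)\,ds.
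\]
The last term is at most $\|\sX_{\bar b}\|$ in absolute value, and $2^{\bar b}>n/4$. All cyclic shifts have the same law, so $E\|\widehat H-H\|_\infty\le C\bar\Omega_n/\sqrt n$.

The weights $w^\circ=R/G(\tau)$ are feasible, and $E\|H_{w^\circ}-H\|_\infty\le C/\sqrt n$ by \eqref{mono}. The triangle inequality then gives $E\delta\le C\bar\Omega_n/\sqrt n$ for $\delta=\|H_{\widehat w}-H\|_\infty$.

Let $\widehat\Psi_{1j}$ and $\widehat\Psi_2$ be computed from $H_{\widehat w}$. If $\delta\le c/(4J+4)$, then $\widehat\Psi_2\ge c/2$ and the total mass is at most 2. Write
\[
\widehat\Lambda_j^a-\Lambda_j^a=\int\Big(\frac1{\widehat\Psi_2}-\frac1{\Psi_2}\Big)d\widehat\Psi_{1j}+\int\frac{d(\widehat\Psi_{1j}-\Psi_{1j})}{\Psi_2}.
\]
Integrating the second term by parts bounds this by $C\delta$. The same decomposition gives $\|\widehat F_j^a-F_j^a\|_\infty\le C\delta$. For larger $\delta$ the latter bound is trivial, since both functions lie in $[0,1]$. \qed

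\subsection{Theorem 2 (Influence function)}\label{pt2}

By (R4) and Gaussian comparison, the conditions on $\cH_s$ in Assumption \ref{a6} extend to $s\le0$. The added functions $2^{-l}I_{\sigma_l}$ do not affect them. Hence $K(s)\cG(u,s)$ is Donsker for almost all $(u,s)$. The supremum over $m$ of \eqref{prod} is integrable with the weights in \eqref{norm}, and \eqref{root} is $O(m^{-1/2})$.

Let $P_s$ be the measure $P\{K(s)=1,Z(s)\in\cdot\}$. Let $\Pi_l$ be conditional expectation on $\mathcal P_l$ under $P_s$, ignoring null cells.

\paragraph{Step 1: the error that a small correction cannot remove.}
For a bounded function $r(s,z,v)$, right-continuous in $v$, let $rP$ denote the family $(g,v)\mapsto P_s\{r(s,\cdot,v)g\}$. For a sequence $y=(y_b)$ of random families, define
\[
\alpha(y)=\inf\ \limsup_{b\to\infty}E\|y_b-r_bP\|.
\]
The infimum is over sequences of jointly measurable random functions $r_b$ of this kind that are bounded by a common constant.

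Then $\alpha$ is subadditive and homogeneous, and $\alpha(y)\le\limsup E\|y_b\|$. Also $\sT(rP)=\bar rP$, where
\[
\bar r(s,z,v)=E\Big\{\int_s^{t^*}K(s')\lambda(s')r(s',Z(s'),v)\,ds'\ \Big|\ Z(s)=z,\,K(s)=1\Big\}
\]
is computed with $r$ held fixed. Since $|\bar r|\le C\sup|r|$, Lemma \ref{l1} gives $\alpha(\sT y)\le\alpha(y)/4$.

\paragraph{Step 2: the noise terms have $\alpha=0$.}
Let $y_b$ be as in Lemma \ref{l2}. On each cell $\sigma\in\mathcal P_l$, let $r_b$ equal $y_b(s)(I_\sigma,v)/P_s(\sigma)$, truncated to $[-\kappa,\kappa]$. Without truncation, $r_bP$ would be $y_b(\Pi_lg,v)$. Hence
\[
\|y_b-r_bP\|\le\|y_b((I-\Pi_l)\,\cdot,\cdot)\|+C\int\sum_{\sigma\in\mathcal P_l}\Big\{\sup_v|y_b(s)(I_\sigma,v)|-\kappa P_s(\sigma)\Big\}_+ds.
\]
By Lemma \ref{l2}(iii), each summand has mean at most $C\min[1,1/\{\kappa P_s(\sigma)\}]$, and null cells contribute nothing. For fixed $l$, the mean of the last term thus tends to zero as $\kappa\to\infty$, uniformly in $b$.

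For the first term, fix $(u,s)$ and write $\cG=\cG(u,s)$. Let $\mathbb W$ be the isonormal process on $L_2(P_s)$. By (R4),
\[
\lim_m\omega_m^s\{(I-\Pi_l)\cG\}=E\sup_{g\in\cG}|\mathbb W(g)-\mathbb W(\Pi_lg)|.
\]
The means converge because the suprema are tight and have bounded variances by the Efron--Stein inequality.

The process $\mathbb W$ is an integrable random element of the separable Banach space of uniformly continuous functions on $\cG$. Its conditional expectation given $\{\mathbb W(I_\sigma):\sigma\in\mathcal P_l\}$ is $\mathbb W(\Pi_l\,\cdot)$. By martingale convergence, the last display tends to zero as $l\to\infty$.

Resampling each history within its cell and using Jensen's inequality gives $\omega_m^s(\Pi_l\cG)\le\omega_m^s(\cG)$. So \eqref{prod} supplies a dominating function. Lemma \ref{l2}(i) and dominated convergence now show that
\[
\lim_l\limsup_bE\|y_b((I-\Pi_l)\,\cdot,\cdot)\|=0.
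\]
Therefore $\alpha(y)=0$.

\paragraph{Step 3: the imbalance is negligible and $q$ converges to $Q$.}
Write $\langle q,q'\rangle_s=\int\PP^b\{K(s)q(v)q'(v)\}\,\nu_b(dv)$. We first show that
\begin{equation}\label{cross}
E\int|\langle q-Q,Q\rangle_s|\,ds\to0.
\end{equation}
By \eqref{X}, the functional $\PP^b\{K(q-Q)g\}$ equals $\sX_b+\sD_b-\sD'_b$. Its expected norm tends to zero. Each $\cH_s$ contains a fixed multiple of $I_\sigma$, so for every cell $\sigma$,
\[
E\int\sup_v|\PP^b\{K(q-Q)I_\sigma\}|\,ds\to0.
\]
Furthermore,
\[
|\PP^b\{K(q-Q)Q\}|\le\sum_{\sigma\in\mathcal P_l}|\PP^b\{K(q-Q)I_\sigma\}|+3\,\PP^b(K|Q-\Pi_lQ|).
\]
The families $Q$ and $\Pi_lQ$ are monotone in $v$. Hence the last average converges to $P_s|Q-\Pi_lQ|$ uniformly in $v$. This limit tends to zero uniformly in $v$ as $l\to\infty$, because $\{Q(s,v)\}_v$ is totally bounded in $L_1(P_s)$. Dominated convergence gives \eqref{cross}.

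Put $\alpha_0=\alpha((\sqrt{m_b}\,\sE_b)_b)$, which is finite by \eqref{root}. Let
\[
y_b=\sqrt m\,(\sD'_b-\sD_{b-1}-\sE_{b-1}).
\]
By Step 2, $\alpha(y)\le\sqrt2\,\alpha_0$. Given $\epsilon>0$, choose $r_b$ bounded by some $\kappa$ such that $\limsup E\|y_b-r_bP\|\le\sqrt2\,\alpha_0+\epsilon$.

Compare the minimizer with the step function $q^\circ$ that equals $Q-m^{-1/2}\Pi_lr_b$ at the atoms of $\nu_b$. For large $b$, it is admissible whenever \eqref{good} holds. It need not be predictable, because it is used only to bound the minimum. By \eqref{wit}, at the atoms,
\[
\sqrt m\,\sB_b(s;q^\circ)(g,v)=(y_b-r_bP)(s)(g,v)+P_s\{r_b(g-\Pi_lg)\}-(\PP^b-\PP)\{K(\Pi_lr_b)g\}.
\]
The second term is at most $\kappa P_s|g-\Pi_lg|$ in absolute value. Its norm tends to zero as $l\to\infty$, uniformly in $b$, by total boundedness and dominated convergence. The third is at most $\kappa\sum_{\sigma\in\mathcal P_l}|(\PP^b-\PP)(KI_\sigma g)|$. For fixed $l$, its expected norm is $O(m^{-1/2})$ by \eqref{mono} and \eqref{prod}.

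For the quadratic part of \eqref{prog},
\[
\langle q^\circ,q^\circ\rangle_s=\langle Q,Q\rangle_s+O(m^{-1/2}),
\]
while
\[
\langle q,q\rangle_s-\langle Q,Q\rangle_s=\langle q-Q,q-Q\rangle_s+2\langle q-Q,Q\rangle_s.
\]
Failure of \eqref{good} contributes at most $C\sqrt m\exp(-\sqrt m/C)$ to the expectations. Minimality and \eqref{cross} therefore give, on letting $b\to\infty$, then $l\to\infty$, then $\epsilon\to0$,
\begin{equation}\label{key}
\limsup_bE\Big\{\sqrt m\,\|\sB_b\|+\int\langle q-Q,q-Q\rangle_s\,ds\Big\}\le\sqrt2\,\alpha_0.
\end{equation}
Apply $\alpha$ to the recursion in Lemma \ref{l1}. By Steps 1 and 2 and \eqref{key},
\[
\alpha_0\le\tfrac14(\sqrt2\,\alpha_0+\sqrt2\,\alpha_0).
\]
Hence $\alpha_0=0$, and both terms in \eqref{key} tend to zero.

We can strengthen the convergence of $q$. Let $\delta_s(v)^2=\PP^b[K(s)\{q(s,v)-Q(s,v)\}^2]$, and suppose that \eqref{good} holds. If $\nu_b(-\infty,v]\ge\epsilon$, let $v_1$ be the largest atom with $\nu_b[v_1,v]\ge\epsilon$, so that $\nu_b(v_1,v]<\epsilon$. Compare $v$ with the points of $[v_1,v]$ using \eqref{adm} and \eqref{good}, and average. This gives
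\[
\delta_s(v)^2\le2\epsilon^{-1}\langle q-Q,q-Q\rangle_s+C(\epsilon+m^{-1/4}).
\]
If $\nu_b(-\infty,v]<\epsilon$, comparison with $-\infty$ gives the same bound. Consequently
\begin{equation}\label{cons}
E\int\sup_v\delta_s(v)^2\,ds\to0.
\end{equation}

\paragraph{Step 4: expansion of $\widehat H$.}
Let $g_k(s)=(\int_{-1}^s\lambda)^k/k!$, so that $\sum_kg_k=1/G$. For each fixed $k$,
\begin{equation}\label{mart}
E\sup_v\Big|\sqrt m\,\PP^b\int g_k(q-Q)\,dM\Big|\to0.
\end{equation}
Indeed, at each $v$ the process tends to zero by \eqref{cons} and the martingale isometry. Its $q$ part is asymptotically equicontinuous by Lemma \ref{l2}(ii). Its $Q$ part is the empirical process of a difference of two bounded monotone families, with squared $L_2$ increments at most $C|H(v)-H(v')|$. So that part is asymptotically equicontinuous too. The index set is totally bounded and both suprema have bounded second moments, which proves \eqref{mart}.

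Since $g_k(s)$ is the integral of $\lambda(u_1)\cdots\lambda(u_k)$ over $u_1<\dots<u_k<s$, every family $x$ satisfies
\begin{equation}\label{damp}
\sup_v\Big|\int x(s)(g_k(s)\lambda(s),v)\,ds\Big|\le4^{-k}\|x\|.
\end{equation}
Define $\varepsilon_{b,k}(v)=\PP^b\int g_k(q-U)\,dN^D$. Then $\varepsilon_{\bar b,0}=\PP^{\bar b}(\widehat U-U)$. By Fubini's theorem, $\varepsilon_{b,k+1}(v)=\int\sE_b(s)(g_k\lambda,v)\,ds$. The two expressions for $\sX_b$ give the exact identity
\begin{align*}
\varepsilon_{b,k}(v)={}&\PP^b\int g_k(q-U)\,dM+\int\sB_b(s)(g_k\lambda,v)\,ds\\
&+(\PP^{b-1}-\PP^b)\{U(v)g_{k+1}(\tau\wedge D)\}+\varepsilon_{b-1,k+1}(v).
\end{align*}

Iterate this a fixed number $k_0$ of times, starting from $(\bar b,0)$. In expected supremum norm, \eqref{mart} lets us replace $q$ by $Q$ at a cost $o(n^{-1/2})$. The imbalance terms are $o(n^{-1/2})$ by \eqref{key} and \eqref{damp}. The final term is at most $C4^{-k_0}2^{k_0/2}n^{-1/2}$ by \eqref{root} and \eqref{damp}.

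Now average over the cyclic shifts. For any fixed function of one individual, the average of $\PP^b$ over the shifts is $\PP_n$. The terms with $\PP^{b-1}-\PP^b$ therefore cancel exactly. All shifts have the same law, so
\[
\limsup_n\sqrt n\,E\sup_v\Big|\widehat H-\PP_n\Big\{U+\int\sum_{k<k_0}g_k(Q-U)\,dM\Big\}\Big|\le C2^{-3k_0/2}.
\]
The omitted term $\int\sum_{k\ge k_0}g_k(Q-U)\,dM$ has mean zero. It is a signed sum of four monotone families whose bounds vanish as $k_0\to\infty$, so \eqref{mono} controls it. Finally $\int dM/G=1-R/G(\tau)$, and hence $U+\int(Q-U)\,dM/G=\IF(U)$. We conclude that
\begin{equation}\label{lin}
\sqrt n\,E\sup_v|\widehat H(v)-\PP_n\IF\{U(v)\}|\to0.
\end{equation}
The class $\{\IF(U(v))\}_v$ is Donsker, with squared $L_2$ increments at most $C|H(v)-H(v')|$.

\paragraph{Step 5: from $\widehat H$ to weights, hazards and incidences.}
Let $\Delta_n=\widehat H-H_{w^\circ}$, with $w^\circ=R/G(\tau)$. By \eqref{lin}, $\sqrt n\Delta_n$ is bounded in probability and asymptotically equicontinuous for $|H(v)-H(v')|$.

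Partition the line into finitely many points and open intervals, each interval having $H$-mass at most $\epsilon$. On a cell of positive mass, let $r$ be the increment of $\Delta_n$ divided by the increment of $H_{w^\circ}$. On a null cell put $r=0$; there the increment of $\Delta_n$ is $o_p(n^{-1/2})$. Then $r=O_p(n^{-1/2})$. Since $w^\circ\ge1/(1-c)$ on complete cases, $w=w^\circ\{1+r(V)\}$ is feasible with probability tending to one.

At the cell boundaries, $H_w$ agrees with $\widehat H$ up to $o_p(n^{-1/2})$. Within an interval, their difference changes by at most twice the oscillation of $\Delta_n$ on that interval. Letting $\epsilon\to0$ and using minimality gives $\|H_{\widehat w}-\widehat H\|_\infty=o_p(n^{-1/2})$. Thus $H_{\widehat w}$ has the expansion \eqref{lin} in probability.

For smooth $\varphi$, the map $(F_1,F_2)\mapsto\int_0^{\cdot}\varphi(F_1)\,dF_2$ is Hadamard differentiable at functions of bounded variation, on any domain where $F_2$ has uniformly bounded variation (van der Vaart, 1998, Lemma 20.10). This applies to both maps in \eqref{est}, since $\widehat\Psi_2\ge c/2$ and $\PP_n\widehat w\le2$ with probability tending to one.

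The derivatives send $U-H$ to $\xi_{jt}$ and $\eta_{jt}$. They consist of evaluations and integrals against finite measures, so they commute with $\IF$ by Fubini's theorem. Since $\IF(1)=1$, the functional delta method gives both expansions and the weak convergence. \qed

\subsection{Corollary 1 (Variance comparison)}

Without dropout, take $\cH_s=\{0\}$ for $s>0$, before adding the cell indicators. Assumption \ref{a6} then reduces to the Donsker property of $\cE$.

Put $\mu=E(\xi_{jt}\mid X)$. Then $\IF(\xi_{jt})=w^\circ(\xi_{jt}-\mu)+\mu$, whose conditional mean given $(A,X)$ is $\mu$. The difference between the two influence functions is $(w^\circ-1)\mu-\beta^\top\phi$. This is a function of $(A,X)$ with mean zero given $X$, so it is orthogonal to $\IF(\xi_{jt})$. \qed

\subsection{Theorem 3 (Lower bound for plug-in weights)}

Let $\chi_{kl}(x)\in\{-1,1\}$ be distinct binary digits of $x\in(0,1)$. Put $r_k=2^{-k-1}$, $n_k=\lceil\exp(4^k/k^4)\rceil$ and
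\[
\cE=\{\tfrac12+r_k\chi_{kl}:\ k\ge1,\ l\le n_k\}.
\]
The supremum-norm entropy at scale $2^{-k}$ is at most $C4^k/k^4$, so the entropy integral is finite. Hence $\cE$ is Donsker and $\Omega_m$ is bounded, uniformly over covariate distributions. Theorem \ref{t1} gives the upper bound.

Let $k$ be the smallest integer with $16^k\ge4nk^4$, and put $r=r_k$. Then $\log n_k\ge16nr^2$, and $r$ is at least a constant times $n^{-1/4}/\log n$.

For $l\le n_k$, define $P_l$ as follows. The covariate is uniform and $e=\frac12+r\chi_{kl}$. In both arms the event time is uniform on $(0,2t^*)$, independently of $(A,X)$. The cause is 1 if $\chi_{kl}(X)=1$ and 2 otherwise. Thus $F_1^a(t^*)=F_2^a(t^*)=1/4$.

Let $\mathcal D$ consist of the treatments, covariates and follow-up times. The estimated all-cause hazard depends only on $\mathcal D$. So there are functions $p_i(\mathcal D)\ge0$, vanishing when $A_i\ne a$, such that under $P_l$
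\[
(\widetilde F_1^a+\widetilde F_2^a)(t^*)=\sum_ip_i\le1,\qquad(\widetilde F_1^a-\widetilde F_2^a)(t^*)=\sum_ip_i\chi_{kl}(X_i).
\]
Let $P_0$ be the law of $\mathcal D$ when $e=1/2$. Relative to $P_0$, the density of $\mathcal D$ under $P_l$ is
\[
L_l=\prod_i\big[1+2r(2I\{A_i=a\}-1)\chi_{kl}(X_i)\big].
\]
Under $P_0$, condition on the treatments and fix $i$ with $A_i=a$. The variables $L_l\{\chi_{kl}(X_i)-2r\}$ are independent over $l$. They have mean zero and variance at most $4\exp(4nr^2)$. Since $0\le p_i\le1$,
\[
\Big|\frac1{n_k}\sum_lE_l\sum_ip_i\{\chi_{kl}(X_i)-2r\}\Big|\le2n\exp(2nr^2)\,n_k^{-1/2}\le2n\exp(-6nr^2)=o(r).
\]
Let $\bar\delta$ be the average over $l$ of $E_l\max_j|\widetilde F_j^a(t^*)-1/4|$. The preceding displays give
\[
2\bar\delta\ge2r(\tfrac12-2\bar\delta)-o(r).
\]
Hence $\bar\delta\ge r/4$ for large $n$. \qed

\end{document}
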